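# Natural Policy Gradient Needs Every Rank: A Sharp Limit on Ordering-based Conditions in Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

In a bandit with linear features, natural policy gradient (NPG) converges globally exactly when the least squares fit of the reward ranks the best action first (Mei et al., 2023). We determine how many ranks the fit must get right to guarantee convergence in a Markov decision process (MDP) with $K$ actions. **First**, we give two sufficient conditions that do not involve approximation error: **(i)** in an acyclic MDP, the fit preserves the first rank of every policy's action values; **(ii)** in a general discounted MDP, it preserves all ranks. **Second**, we prove that condition (ii) cannot spare a single rank. For every $K\ge3$ and every positive discount factor, we construct an MDP in which the fit can confuse only the two worst actions, at every state and for every stationary policy. Policy iteration with this fit finds an optimal policy. NPG, from an open set of initializations and with arbitrarily small learning rates, cycles forever and earns an arbitrarily small fraction of the optimal return. The transitions are nearly uniform, and the features represent every policy of full support.

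## 1 Introduction

Guarantees for policy gradient methods with function approximation usually bound the sub-optimality by an optimization error plus an approximation error [1, 2, 14]. Mei et al. [8] showed that, in bandits, convergence is governed instead by how actions are ordered. Their result for NPG is exact: the fit must rank the optimal action first, and the other ranks are irrelevant. They left the extension to MDPs open, and the follow-up work of Lin et al. [7] also concerns bandits.

There is a natural candidate for the extension. Suppose the fit identifies the greedy actions of *every* policy's action values. Then approximate policy iteration coincides with exact policy iteration and finds an optimal policy. NPG is a smoothed form of policy iteration [9], and such smoothing is known to improve robustness to evaluation errors [12]. One would therefore expect NPG to succeed as well. We show that it need not:

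> *To guarantee that NPG solves a discounted MDP, the fit must preserve every rank, including the order of the two worst actions.*

Call the features *$k$-preserving* if the fit gets the first $k$ ranks right for all policies. Our contributions are as follows.

- **(i)** NPG converges globally if $k=1$ and the MDP is acyclic, or if $k=K-1$ (Theorem 1).
- **(ii)** NPG can fail if $k=K-2$, for every $K\ge3$, and it can lose almost all of the return (Theorem 2). This is the main result.
- **(iii)** For every fixed $k$, the failure can occur from the uniform policy if there are enough actions (Corollary 1).

The number of ranks needed in the worst case thus jumps from $1$ in bandits and finite-horizon problems to exactly $K-1$ in discounted problems.

## 2 Settings

An MDP has $S$ states, $K$ actions, rewards $r(s,a)$, transitions $P(s'|s,a)$ and a discount factor $\gamma\in[0,1)$. Policies are stationary and may be stochastic. We write $V^\pi,Q^\pi$ for the value functions of $\pi$, and $V^*,Q^*$ for the optimal ones. The return is $J(\pi)=\frac1S\sum_sV^\pi(s)$, with maximum $J^*$.

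Let $X\in\mathbb R^{SK\times d}$ have full column rank, and let $\pi_\theta(\cdot|s)=\mathrm{softmax}([X\theta](s,\cdot))$. The least squares fit of $Q^\pi$ is
$$\hat Q^\pi=X(X^\top X)^{-1}X^\top Q^\pi .$$
We study Algorithm 2 of [8], with action values in place of rewards.

**Algorithm 1 (NPG).** Given $\theta_1\in\mathbb R^d$, set $\pi_t=\pi_{\theta_t}$ and $\theta_{t+1}=\theta_t+\eta_t(X^\top X)^{-1}X^\top Q^{\pi_t}$.

Throughout, $\eta_t>0$ and $\sum_t\eta_t=\infty$. In policy space the update is
$$\pi_{t+1}(a|s)\propto\pi_t(a|s)\exp\{\eta_t\hat Q^{\pi_t}(s,a)\}.\tag{1}$$
This is Q-NPG [2] with a fixed regression distribution, and it has the form of the Politex update [1]. *Global convergence* means that $V^{\pi_t}\to V^*$ from every $\theta_1$.

For $q\in\mathbb R^K$, let $\mathrm{rank}_q(a)=1+|\{b:q(b)>q(a)\}|$.

**Definition 1.** The features are *$k$-preserving* if, for all $\pi$, $s$ and $a$,
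$$\min\{\mathrm{rank}_{Q^\pi(s,\cdot)}(a),\,k+1\}=\min\{\mathrm{rank}_{\hat Q^\pi(s,\cdot)}(a),\,k+1\}.$$

For $k=1$, the two vectors have the same maximizers. In a bandit with a unique best action, this is the necessary and sufficient condition of [8, Theorem 2]. For $k=K-1$, the two vectors have the same order. For $k=K-2$, only the last two places may differ.

Existing analyses of log-linear NPG in MDPs carry an approximation error term [2, 14] or assume that the error vanishes [3]. Definition 1 holds for every $k$ when the error vanishes, but it also allows large errors.

On the negative side, approximate policy iteration is known to oscillate [4], and greedy methods with approximate evaluation can converge to the worst policy [13]. These failures arise because the fit selects a wrong greedy action, which Definition 1 excludes. Li and Wei [6] show that exact policy mirror descent with a non-decomposable mirror map need not settle on a single optimal policy. That result concerns convergence of the policies rather than loss of return. We know of no earlier failure of NPG with a fit that always selects the correct greedy actions.

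## 3 The Limitations of Optimal Action Preservation beyond Bandits

### 3.1 Ranking the Optimal Action Values is Not Enough

Mei et al. [8, Appendix C] suggest that ordering $Q^*$ may give local convergence of Softmax PG, and they note that other policies are an obstacle to a global result. For NPG, a single state already shows why Definition 1 ranges over all policies.

**Example 1.** Take one state, $\gamma=1/2$, $r=(1,-1)^\top$ and $X=(2,1)^\top$. If the first action has probability $p$, then $Q^\pi=(2p,2p-2)^\top$ and $\hat Q^\pi=\frac{6p-2}{5}X$. The fits of both $r$ and $Q^*$ have the correct order. Yet if $p_1<1/3$, then $\theta_t\to-\infty$ and NPG converges to the worse action.

### 3.2 Summing Scores Does Not Respect Ranks

Policy iteration acts on the latest fit, whereas (1) acts on a weighted sum of all past fits.

**Example 2.** Single out an action $\bot$, and consider $K-1$ score vectors, one for each other action $j$. The $j$-th vector gives $0$ to $\bot$, $-K$ to $j$, and $1$ to the rest. Action $\bot$ is second to last in every vector. In their sum it is first, since every other action totals $-2$.

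To turn this into an MDP, we must overcome two obstacles. The algorithm itself has to generate such vectors in rotation forever. Moreover, no policy may produce two low scores at once, even though we can interpolate continuously between any two policies.

## 4 A Sharp Ordering Condition for NPG in MDPs

### 4.1 Preserving Every Rank is Sufficient

Call an MDP *acyclic* if its states can be ordered so that the last is absorbing with zero reward and every other state leads only to later states. This covers finite-horizon problems.

**Theorem 1 (Sufficient conditions).** Algorithm 1 converges globally if either

- **(i)** the MDP is acyclic and the features are $1$-preserving, or
- **(ii)** the features are $(K-1)$-preserving.

With a constant learning rate, $\|V^*-V^{\pi_t}\|_\infty=O(e^{-ct})$ for some $c>0$.

**Proof idea.** The first rank already rules out convergence to a bad limit.

**Lemma 1.** Suppose the features are $1$-preserving and $Q^{\pi_t}(s,\cdot)\to q$ at a state $s$. Then $\pi_t(a|s)\to0$ for every $a\notin\arg\max q$. The decay is exponential if the learning rate is constant.

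It remains to show that the action values converge. Case (i) uses backward induction. Case (ii) uses monotone improvement, which follows from the covariance inequality of [8, Lemma 2]. All proofs are in the appendices.

### 4.2 Preserving All but the Last Two Ranks is Not Sufficient

**Theorem 2 (Main result).** Let $K\ge3$, $\gamma\in(0,1)$ and $n\ge5K$. There exist an MDP with $S=4n+2$ states, $K$ actions and rewards in $[0,2]$, and a feature matrix $X$, with the following properties.

- **(i)** The features are $(K-2)$-preserving.
- **(ii)** Every transition probability lies in $[\frac1{2S},\frac3{2S}]$. Every policy of full support equals some $\pi_\theta$. For every $\pi$, some $Xw$ has the same order as $Q^\pi$ at all states.
- **(iii)** For every $\bar\eta>0$, there is a non-empty open set of initializations from which, for all learning rates $\eta_t\le\bar\eta$, the policies $\pi_t$ do not converge and
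$$J(\pi_t)\le\frac{12}{n}J^*\qquad\text{for all }t\ge1.$$

By (ii), the failure is not caused by poor state coverage or by a restricted policy class. If we allow more actions, it does not require a special initialization either.

**Corollary 1 (Uniform initialization).** Let $k\ge1$, $\gamma\in(0,1)$ and $\bar\eta,\zeta>0$. There exist an MDP with non-negative rewards and $J^*>0$, and $k$-preserving features, such that NPG from $\theta_1=0$ with any learning rates $\eta_t\le\bar\eta$ satisfies $J(\pi_t)\le\zeta J^*$ for all $t$.

**Proof idea.** **First**, we show that the true and fitted action values can be prescribed separately, as affine functions of the state values.

**Lemma 2 (Realization).** Let $\gamma\in(0,1)$, let $D$ be a finite set, and put $S=2|D|+2$. For each $s\in D$ and action $a$, let $q_{s,a},\hat q_{s,a}:\mathbb R^D\to\mathbb R$ be affine, with $\|\nabla q_{s,a}\|_1\le\gamma/(2S)$. Then there exist an MDP on $S$ states that include $D$ and a state $o\notin D$, a feature matrix $X$, and $\kappa\in(0,1]$, such that:

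- **(a)** All transition probabilities lie in $[\frac1{2S},\frac3{2S}]$. On $D$, $r(s,a)=q_{s,a}(0)$. Outside $D$, one state has reward $1$ and the others have reward $0$.
- **(b)** Write $v^\pi=(V^\pi(s)-V^\pi(o))_{s\in D}$. For every $\pi$ and $s\in D$,
$$Q^\pi(s,a)=V^\pi(o)+q_{s,a}(v^\pi),\qquad \hat Q^\pi(s,a)=b^\pi(s)+\kappa\,\hat q_{s,a}(v^\pi),$$
where $b^\pi(s)$ does not depend on $a$. Outside $D$, neither $Q^\pi$ nor $\hat Q^\pi$ depends on $a$.
- **(c)** Every vector in $\mathbb R^{SK}$ equals some $Xw$ plus a function of the state alone.

**Second**, we choose these affine functions. The actions are $\bot,0,1,\dots,K-2$, and we call $1,\dots,K-2$ *decoys*. The set $D$ consists of *clock states* $s_i$ and *guard states* $u_i$, for $i\in\mathbb Z_n$. Distances between indices are cyclic. Put
$$\varepsilon=6^{-n},\qquad M=4/\varepsilon,\qquad\delta=\gamma/(4nSM).$$
For $v\in\mathbb R^D$, define
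$$y_i=v(s_i),\qquad g_i=v(u_i)/\delta,\qquad N_i=\sum_{l:\ \mathrm{dist}(l,i)\ge3}y_l,\qquad G=\sum_ig_i .$$
Each action other than $\bot$ has a *drive*, which is an affine function of $y$:
$$
\begin{aligned}
f_{s_i,0}&=\varepsilon+y_{i-1}+y_i-3y_{i-2}-3y_{i+1},\\
f_{u_i,0}&=\varepsilon+y_{i-1}-y_{i+2},\\
f_{s_i,j}=f_{u_i,j}&=6-My_{i+2+3j}\qquad(1\le j\le K-2).
\end{aligned}\tag{2}
$$
For $0\le j\le K-2$ and $s\in D$, set
$$
\begin{aligned}
q_{s_i,\bot}&=0,&\qquad q_{s_i,j}&=1+\delta(f_{s_i,j}-f_{s_i,0}),\\
q_{u_i,\bot}&=\delta y_i,& q_{u_i,j}&=\delta(MN_i+f_{u_i,j}-f_{u_i,0}),\\
\hat q_{s,\bot}&=0,&\hat q_{s,j}&=f_{s,j}+4M^2G.
\end{aligned}\tag{3}
$$
Each $\nabla q_{s,a}$ has $\ell_1$ norm at most $2nM\delta=\gamma/(2S)$, so Lemma 2 applies.

Think of clock $i$ as on when it plays $0$, so that $y_i=1$, and off when it plays $\bot$, so that $y_i=0$. Two drives at one state can be negative together only if two distant clocks are partly on. In that case some guard has a positive value *whichever action it plays*. The term $4M^2G$ then lifts all other actions above $\bot$. This removes the second obstacle of Section 3.2.

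**Lemma 3 (Ranks).** For every policy and every $s\in D$, at least $K-2$ actions lie strictly above $\bot$ in $Q^\pi(s,\cdot)$, and the same holds in $\hat Q^\pi(s,\cdot)$. The features are $(K-2)$-preserving.

**Third**, we show that NPG sends a pulse around the ring of clocks, with at most two adjacent clocks on at a time. Each clock switches its successor on and its predecessor off. Every decoy receives a very low score once per revolution, which keeps it below $\bot$ as in Example 2. Each guard plays $0$ while the pulse passes it and $\bot$ while the pulse is far away. This keeps $G$ exponentially small, so the guards do not disturb the pulse. The stages of the cycle lengthen geometrically, as in Shapley's example for fictitious play [11].

## 5 Discussions

**Policy iteration succeeds on the same instance.** In Theorem 2, the greedy policies for $\hat Q^\pi$ and $Q^\pi$ coincide. Policy iteration with the fit therefore reaches an optimal policy in finitely many steps [10]. Meanwhile, NPG puts almost all of its probability on $\bot$ in all but six of the $2n$ states of $D$. No fit ever ranks $\bot$ above second to last in those states.

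**The role of non-convexity.** The running average of the fits ranks $\bot$ first in most states of $D$, so it is not the fit of any policy. This is possible because the set of value functions of an MDP need not be convex, as observed by Dadashi et al. [5]. The guards supply the non-convexity.

**Scope.** The threshold $K-1$ is a worst-case statement, and particular MDPs may need fewer ranks. The constants in the construction are exponential in $n$, so it limits what can be proved and does not describe typical behavior. As in [8], the regression uses uniform weights and uncentered targets. We do not treat weights that change with the policy.

## 6 Conclusions and Future Work

Optimal action preservation, required of every policy, extends from bandits to acyclic MDPs. In discounted MDPs, preserving the whole order guarantees global convergence of NPG, and preserving any shorter initial part of it does not. It remains open whether $(K-2)$-preserving features can fail from the uniform policy, since Corollary 1 uses many more than $k+2$ actions. The corresponding threshold for on-policy regression is also open.

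## Appendix A: Proofs for Main Results

### Proof of Lemma 1

Fix $a^*\in\arg\max q$ and $a\notin\arg\max q$. The maps $\pi\mapsto Q^\pi$ and $\pi\mapsto\hat Q^\pi$ are continuous on the compact set of policies. Hence the set $\{\pi:Q^\pi(s,\cdot)=q\}$ is compact and contains every limit point of $(\pi_t)$. On this set, $\hat Q^\pi(s,a^*)-\hat Q^\pi(s,a)$ is positive, because the features are $1$-preserving.

There is therefore $c>0$ such that $\hat Q^{\pi_t}(s,a^*)-\hat Q^{\pi_t}(s,a)\ge c$ for all large $t$. By (1), each such step multiplies $\pi_t(a|s)/\pi_t(a^*|s)$ by at most $e^{-c\eta_t}$. Both claims follow. ∎

### Proof of Theorem 1

**First part: acyclic MDPs.** At the last state, $V^{\pi_t}=V^*=0$. Suppose that $V^{\pi_t}\to V^*$ at all states after $s$. Then $Q^{\pi_t}(s,\cdot)\to Q^*(s,\cdot)$, and Lemma 1 gives $V^{\pi_t}(s)\to V^*(s)$. Backward induction proves the claim.

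**Second part: all ranks preserved.** Fix $s$ and $t$. Write $p_a=\pi_t(a|s)$, $Q_a=Q^{\pi_t}(s,a)$ and $e_a=\exp\{\eta_t\hat Q^{\pi_t}(s,a)\}$. Since $(e_a)$ and $(Q_a)$ have the same order,
$$\sum_a\pi_{t+1}(a|s)Q_a-V^{\pi_t}(s)=\frac{\sum_{a<b}p_ap_b(e_a-e_b)(Q_a-Q_b)}{\sum_ap_ae_a}\ge0.$$
This holds at every state, so $V^{\pi_{t+1}}\ge V^{\pi_t}$ by policy improvement. Thus $V^{\pi_t}$ converges to some $V$, and $Q^{\pi_t}$ converges to $Q=r+\gamma PV$. Lemma 1 gives $V(s)=\max_aQ(s,a)$ for all $s$. This is the Bellman optimality equation, so $V=V^*$.

**Third part: the rate.** In both cases $Q^{\pi_t}\to Q^*$. With a constant learning rate, Lemma 1 shows that every sub-optimal action has exponentially small probability. The rate follows from
$$\|V^*-V^\pi\|_\infty\le\frac1{1-\gamma}\max_s\sum_a\pi(a|s)\big(V^*(s)-Q^*(s,a)\big).\qquad∎$$

### Proof of Lemma 2

**First part: the MDP.** Add to $D$ two states $o$ and $e$, and one state $s^\dagger$ for each $s\in D$. For all actions $a$, define
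$$q_{o,a}=0,\qquad q_{e,a}=1,\qquad q_{s^\dagger,a}(v)=\frac{\gamma}{2S}\,v(s).$$
For every state $s$, let $r(s,a)=q_{s,a}(0)$ and
$$P(s'|s,a)=\frac1S+\frac1\gamma\sum_{x\in D}\frac{\partial q_{s,a}}{\partial v(x)}\big(\mathbf 1\{s'=x\}-\mathbf 1\{s'=o\}\big).$$
These numbers sum to one and differ from $1/S$ by at most $1/(2S)$, which proves (a). The Bellman equation gives $Q^\pi(s,a)=\gamma J(\pi)+q_{s,a}(v^\pi)$ at every state. Taking $s=o$ shows that $V^\pi(o)=\gamma J(\pi)$. This proves the claims about $Q^\pi$ in (b).

**Second part: the features.** Let $\xi^\pi=(V^\pi(o),1,v^\pi)\in\mathbb R^{|D|+2}$. Define matrices $B,C\in\mathbb R^{SK\times(|D|+2)}$ as follows.

- Row $(s,a)$ of $B$ is $(1,\ q_{s,a}(0),\ \nabla q_{s,a})$, so that $Q^\pi=B\xi^\pi$.
- Row $(s,a)$ of $C$ is $(0,\ \hat q_{s,a}(0),\ \nabla\hat q_{s,a})$ for $s\in D$, and is zero otherwise.

The rows of $B$ at the $|D|+2$ added states do not depend on the action, and they form a basis of $\mathbb R^{|D|+2}$. Hence there is a matrix $E$ with $E^\top B=I$ whose columns are functions of the state alone.

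We seek a square matrix $\Gamma$ such that $L=\kappa C+E\Gamma$ satisfies $L^\top(B-L)=0$. This equation reads
$$\Gamma^\top+\kappa C^\top B-(\kappa C+E\Gamma)^\top(\kappa C+E\Gamma)=0.$$
It holds at $(\kappa,\Gamma)=(0,0)$. There the derivative in $\Gamma$ is transposition, which is invertible. By the implicit function theorem, a solution exists for every small $\kappa$, and $L\to0$ as $\kappa\to0$. Fix such a $\kappa\in(0,1]$, small enough that $(B-L)^\top E=I-L^\top E$ is invertible.

Let the columns of $X$ be a basis of $U=\ker(B-L)^\top$. In the decomposition
$$Q^\pi=L\xi^\pi+(B-L)\xi^\pi,$$
the first term lies in $U$ and the second is orthogonal to $U$. Hence $\hat Q^\pi=\kappa C\xi^\pi+E\Gamma\xi^\pi$, which completes (b).

Finally, for any $x\in\mathbb R^{SK}$, the equation $(B-L)^\top(x-Eb)=0$ has a solution $b$. Then $x-Eb\in U$, which proves (c). ∎

### Proof of Lemma 3

Fix $\pi$ and evaluate all functions at $v=v^\pi$. By Lemma 2(b),
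$$v(s)=\sum_a\pi(a|s)\,q_{s,a}\qquad(s\in D).\tag{4}$$

Call $i-2$ and $i+1$ the *triggers* of action $0$ at $s_i$. Call $i+2$ the trigger of action $0$ at $u_i$, and $i+2+3j$ the trigger of decoy $j$ at either state. The decoy triggers are $i+5,i+8,\dots,i+3K-4$, and $n\ge3K+1$. Therefore triggers of different actions at the same state are at distance at least $3$. Each decoy trigger is also at distance at least $3$ from $i$.

**First part: true values at clocks.** We have $|f_{s_i,j}-f_{s_i,0}|\le(M+8)(1+\|y\|_\infty)$ and $\delta(M+8)\le1/4$. Equation (4) gives $\|y\|_\infty\le1+(1+\|y\|_\infty)/4$, so $\|y\|_\infty\le2$. It follows that $q_{s_i,j}\in[1/4,7/4]$ for all $j\ne\bot$. Thus $\bot$ is strictly last at $s_i$, and
$$y\in[0,2]^n.\tag{5}$$

**Second part: true values at guards.** For a decoy $j$, the sum $N_i$ includes $y_{i+2+3j}$. By (5),
$$q_{u_i,j}/\delta\ge6-f_{u_i,0}\ge3>y_i.$$
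All $K-2$ decoys are therefore strictly above $\bot$. Since $q_{u_i,0}=\delta MN_i$, equation (4) also gives
$$g_i\ge\min\{y_i,MN_i\}\ge0.\tag{6}$$

**Third part: fitted values.** Fix $s\in D$. If at most one drive at $s$ is non-positive, then at least $K-2$ of the values $\hat q_{s,j}$ are positive, because $G\ge0$.

Suppose instead that two drives are non-positive. By (2) and (5), every non-positive drive has a trigger $l$ with $y_l\ge\varepsilon/6$. We thus obtain indices $l,l'$ at distance at least $3$ with $y_l,y_{l'}\ge\varepsilon/6$. By (6), $G\ge g_l\ge\varepsilon/6$, and so $4M^2G\ge8M/3$. Every drive is at least $-2M$. Hence $\hat q_{s,j}>0=\hat q_{s,\bot}$ for all $j\ne\bot$.

**Fourth part: ranks.** We have shown that $\bot$ has rank at least $K-1$ in both vectors. The other actions have the same order in both, since
$$q_{s,j}-q_{s,j'}=\delta(\hat q_{s,j}-\hat q_{s,j'}).$$
If an action $j$ is strictly below $\bot$ in either vector, then the remaining $K-2$ actions are strictly above $j$ in that vector, and hence in both. Its rank is then at least $K-1$ in both. Otherwise, $\bot$ does not contribute to either rank of $j$, and the two ranks are equal. Outside $D$, all actions tie in both vectors. ∎

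### Proof of Theorem 2

Apply Lemma 2 to (3). On $D$, action $\bot$ has reward $0$. Action $0$ has reward $1$ at clocks and $0$ at guards. Each decoy earns $\delta(6-\varepsilon)$ more than action $0$. All rewards therefore lie in $[0,2]$. Claim (i) is Lemma 3, and claim (ii) follows from Lemma 2(a) and (c). We prove (iii).

**First part: a comparison process.** For $s\in D$ and $j\ne\bot$, let $z_t(s,j)=\log\frac{\pi_t(j|s)}{\pi_t(\bot|s)}$. Put $h_t=\kappa\eta_t\le\bar\eta$, and let $y_t,G_t$ be the values of $y,G$ under $\pi_t$. By (1),
$$z_{t+1}(s,j)=z_t(s,j)+h_t\big(f_{s,j}(y_t)+4M^2G_t\big).\tag{7}$$

Alongside NPG, run the process $(\tau_t,Y_t)$ of Lemma 4 in Appendix B, with $h=\bar\eta$ and a large $R$ to be chosen below. Whenever rule (11) leaves $\sigma_{t,i}$ free, set $\sigma_{t,i}=\min\{y_{t,i},1\}$. This lies in $[0,1]$ by (5), so the conclusions of Lemma 4 hold at all times.

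Define $\bar z_t(s,j)=\tau_tf_{s,j}(Y_t/\tau_t)$. Since the drives are affine,
$$\bar z_{t+1}(s,j)=\bar z_t(s,j)+h_tf_{s,j}(\sigma_t).\tag{8}$$
Omitting the index $t$, and using Lemma 4(a) for the last inequality, we have
$$\bar z(s_i,0)=\varepsilon\tau+H_i,\qquad\bar z(u_i,0)=\varepsilon\tau+Y_{i-1}-Y_{i+2},\qquad\bar z(s,j)\le-2\tau\quad(j\ge1).\tag{9}$$

Take any $\theta_1$ with $\|z_1-\bar z_1\|_\infty<1$. Such parameters form an open set, which is non-empty by Lemma 2(c).

**Second part: NPG follows the comparison process.** We show by induction that
$$\|z_t-\bar z_t\|_\infty\le2\qquad\text{for all }t.\tag{10}$$
Assume this up to time $t$. Let $t$ belong to stage $p$, and put $\lambda=e^{-\varepsilon\tau_t}$. The constants in $O(\cdot)$ below depend only on $K$ and $n$. By (9), (10) and Lemma 4:

1. Every decoy has probability $O(\lambda)$.
2. If $H_i\le-2\varepsilon\tau$, then $\pi_t(0|s_i)=O(\lambda)$. This applies to every $i\notin\{p,p+1\}$. If $H_i\ge0$, then $\pi_t(\bot|s_i)=O(\lambda)$.
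3. For $i\in\{p,p+1\}$, we have $\pi_t(\bot|u_i)=O(\lambda)$. For $i\notin\{p-1,p,p+1,p+2\}$, we have $\pi_t(0|u_i)=O(\lambda)$.

By (4), (5) and item 1,
$$y_i=\pi_t(0|s_i)+O(\lambda),\qquad g_i=\pi_t(\bot|u_i)\,y_i+\pi_t(0|u_i)\,MN_i+O(\lambda).$$
Item 2 and the definition of $\sigma_t$ now give $\|y_t-\sigma_t\|_\infty=O(\lambda)$. They also give $y_i=O(\lambda)$ for $i\notin\{p,p+1\}$.

Both leading terms of $g_i$ are $O(\lambda)$. For the first term, use item 3 if $i\in\{p,p+1\}$, and use $y_i=O(\lambda)$ otherwise. For the second term, if $i\in\{p-1,p,p+1,p+2\}$, then $N_i$ contains neither $y_p$ nor $y_{p+1}$, so $N_i=O(\lambda)$. For all other $i$, use item 3. Hence $G_t=O(\lambda)$.

These estimates hold at every step up to $t$. Subtracting (8) from (7) and summing, we obtain a constant $C_0=C_0(K,n)$ such that
$$\|z_{t+1}-\bar z_{t+1}\|_\infty\le1+C_0\sum_{t'\le t}h_{t'}e^{-\varepsilon\tau_{t'}}\le1+\frac{C_0}{\varepsilon}\,e^{\varepsilon(\bar\eta-R)}.$$
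For $R$ large in terms of $K$, $n$ and $\bar\eta$, the right side is at most $2$. This proves (10).

**Third part: cycling and return.** At the first step of stage $p$ we have $H_p>0$, so $\pi_t(0|s_p)=1-O(\lambda)$. During stage $p+1$, the same probability is $O(\lambda)$. Each residue of $p$ modulo $n$ recurs infinitely often, and $\lambda\to0$. Hence $\pi_t$ does not converge.

Let $\rho(\pi)=\sum_{s,a}\pi(a|s)r(s,a)$. From a uniform start, the probability of each state at each time lies in $[\frac1{2S},\frac3{2S}]$. Therefore
$$\frac{\rho(\pi)}{2S(1-\gamma)}\le J(\pi)\le\frac{3\rho(\pi)}{2S(1-\gamma)}.$$
The policy that always plays $0$ has $\rho\ge n$. Under $\pi_t$, the states outside $D$ contribute $1$ to $\rho$. By items 1 and 2, the states in $D$ contribute at most $2+O(e^{-\varepsilon R})$. For large $R$ we get $\rho(\pi_t)\le4$, and so $J(\pi_t)\le\frac{12}{n}J^*$. ∎

### Proof of Corollary 1

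Take $K=k+2$ and $n\ge\max\{5K,12/\zeta\}$. Choose $R$ as in the proof of Theorem 2, and note that this choice does not depend on $\kappa\in(0,1]$. Choose a policy $\mu$ on $D$ with positive rational probabilities whose log-ratios differ from $\bar z_1$ by less than $1$. Let $K'$ be a common denominator of these probabilities.

At each $s\in D$, replace action $a$ by $K'\mu(a|s)$ copies with the same $q_{s,a}$ and $\hat q_{s,a}$. Apply Lemma 2 to this system, which has $K'$ actions. After summing probabilities over copies, equations (4) and (7) hold as before, and $\theta_1=0$ corresponds to $\mu$. The proof of Theorem 2(iii) therefore gives $J(\pi_t)\le\zeta J^*$.

The proof of Lemma 3 depends on the policy only through (4), so it still applies to the $K$ original actions. An original action of rank at most $k$ has the same set of strictly better actions in the true and fitted vectors. Its copies thus have equal ranks in both. Copies of any other action have rank at least $k+1$ in both. Hence the features are $k$-preserving. ∎

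## Appendix B: A Supporting Result

**Lemma 4 (Traveling pulse).** Let $n\ge10$, $\varepsilon=6^{-n}$, $0<h_t\le h$, $\sum_th_t=\infty$ and $R\ge10h$. Consider $\tau\in\mathbb R$ and $Y\in\mathbb R^{\mathbb Z_n}$, started at
$$\tau=R,\qquad Y_0=R,\qquad Y_{-j}=2^{1-j}R\quad(1\le j\le n-1).$$
Write $H_i=Y_{i-1}+Y_i-3Y_{i-2}-3Y_{i+1}$. At step $t$, increase $\tau$ by $h_t$ and each $Y_i$ by $h_t\sigma_{t,i}$, where $\sigma_{t,i}\in[0,1]$ is arbitrary subject to
$$\sigma_{t,i}=1\ \text{ if }H_i\ge0,\qquad\sigma_{t,i}=0\ \text{ if }H_i\le-2\varepsilon\tau.\tag{11}$$
Then time splits into consecutive, finite, non-empty stages $p=0,1,2,\dots$. At the first step of stage $p$ we have $H_p>0$. At every step of stage $p$:

- **(a)** $Y_i\ge2\varepsilon\tau$ for all $i$.
- **(b)** $H_i\le-2\varepsilon\tau$ for $i\notin\{p,p+1\}$.
- **(c)** $Y_{i-1}-Y_{i+2}\ge0$ for $i\in\{p,p+1\}$, and $Y_{i-1}-Y_{i+2}\le-2\varepsilon\tau$ for $i\notin\{p-1,p,p+1,p+2\}$.

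*Proof.* We show by induction on $p$ that stage $p$ starts in a configuration where, with $m=Y_{p-1}$,
$$m\ge10h,\qquad m\le Y_p\le m+h,\qquad\tau\le\sum_iY_i,\qquad2\le\frac{Y_i}{Y_{i-1}}\le6\quad(p+2-n\le i\le p-1).\tag{12}$$
This holds for $p=0$. Given (12), at the start of the stage every $Y_i$ is at least $6^{2-n}m$. Moreover, $Y_{p+1}\le m/256$ and $Y_{p+2}\le m/128$.

Write $\alpha=Y_p$ and $\beta=Y_{p+1}$, and let the stage last while $\beta<\alpha$. We maintain the following invariant:
$$\text{only }\alpha,\beta\text{ have changed among the }Y_i,\qquad\alpha-\beta\le3.2m,\qquad\alpha\le6m,\qquad\tau\le\sum_iY_i.\tag{13}$$

**First part: (13) implies (a)–(c).** The unchanged coordinates sum to at most $2m$, so $\tau\le14m$. Hence $2\varepsilon\tau\le28\cdot6^{-n}m\le6^{2-n}m$. This proves (a), and it also shows that $2\varepsilon\tau\le0.1m$.

The sequence $Y_{p+2-n},\dots,Y_{p-1},Y_p$ is non-decreasing. For $p+3-n\le i\le p-1$, this gives $H_i\le-Y_{i+1}$. For the remaining index in (b), we have $H_{p+2}\le\beta+Y_{p+2}-3\alpha\le-\alpha$. Together with (a), these bounds prove (b).

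The same monotonicity gives $Y_{p-1}\ge Y_{p+2}$ and $Y_p\ge Y_{p+3}$. For $p+3-n\le i\le p-2$, we have $Y_{i+2}\ge Y_i\ge2Y_{i-1}$, so $Y_{i-1}-Y_{i+2}\le-Y_{i-1}$. Together with (a), this proves (c).

**Second part: each step preserves (13).** By (b), only $\alpha$ and $\beta$ can change. Their switching quantities are
$$H_p=\Delta+\alpha-3\beta,\qquad H_{p+1}=\alpha+\beta-T,$$
where $\Delta=m-3Y_{p-2}\in[-m/2,m/2]$ and $T=3m+3Y_{p+2}\in[3m,3.1m]$.

As long as $\alpha\le2.8m$, the coordinate $\beta$ stays at its initial value, because then $H_{p+1}\le-0.1m$. During this period, $H_p\ge m/2-3m/256>0$. Once $\alpha>2.8m$, we have
$$H_p+3H_{p+1}=\Delta+4\alpha-3T\ge(-0.5+11.2-9.3)m>0.$$
At every step, therefore, one of $\sigma_{t,p}$ and $\sigma_{t,p+1}$ equals $1$. This preserves $\tau\le\sum_iY_i$.

If $\alpha-\beta\ge3.1m$, then $H_{p+1}\ge0$, so $\alpha-\beta$ cannot increase. Otherwise it increases by at most $h\le0.1m$. This preserves $\alpha-\beta\le3.2m$.

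If $\alpha\ge5.5m$, then $H_p=\Delta+3(\alpha-\beta)-2\alpha\le-0.9m$, so $\alpha$ does not change. Otherwise it increases by at most $0.1m$. This preserves $\alpha\le6m$.

**Third part: the next stage.** Since $\tau\le14m$ throughout the stage and $\sum_th_t=\infty$, the stage ends. At that moment $\alpha\le\beta\le\alpha+h$. The coordinate $\beta$ has moved, so $2.8m<\alpha\le6m$. Hence (12) holds for $p+1$, with $\alpha$ in place of $m$. ∎
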